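# The price of tightness in linearizations of quadratic assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linearization of the quadratic assignment problem (QAP) of order $n$ expresses its objective by new continuous variables and linear constraints. The linearization of Kaufman and Broeckx (KBL) and the tighter ones of Xia and Yuan (XYL) add $2n^2$ inequalities. In this paper, we ask whether these are needed for exactness or for tightness. In the worst case over matrices with entries $0,\pm1$, every linearization whose continuous relaxation is pointwise as tight as that of KBL or XYL has at least $(2-o(1))n^2$ inequalities. Exactness alone is much cheaper: for Koopmans-Beckmann problems with polynomially bounded integer data, the smallest linearization has worst-case size $\Theta(n\log n)$. For general integer costs in $[0,W]$, where $n\le W\le n^{O(1)}$, we also locate the threshold for subquadratic size. For almost all such instances, $o(n^2)$ inequalities suffice if and only if the relaxation may fall at a superpolynomial rate near a permutation matrix.

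**Keywords:** quadratic assignment problem, linearization, mixed integer linear program, continuous relaxation, extended formulation

## 1 Introduction

The quadratic assignment problem (QAP) asks for the cheapest way to place $n$ facilities in $n$ locations; see [6] for a survey. In the form of Koopmans and Beckmann [15] it reads

$$\mathbf{QAP}:\quad \min\ f(X)=\sum_{i,j,k,l}a_{ik}b_{jl}x_{ij}x_{kl}\qquad s.t.\quad X\in\Pi_n, \tag{1.1}$$

where $\Pi_n$ is the set of $n\times n$ permutation matrices. In Lawler's general form [16], the products $a_{ik}b_{jl}$ are replaced by arbitrary costs $q_{ijkl}$. We identify $X$ with the permutation $\pi$ for which $x_{i\pi(i)}=1$, and write $S_n$ for the convex hull of $\Pi_n$. Throughout, $n\ge2$, logarithms are to base 2, and $J$ is the all-ones matrix.

The linearization of Adams and Johnson [1] has $\Theta(n^4)$ variables. That of Kaufman and Broeckx [14], an instance of Glover's technique [9], has only $n^2$ new variables and $2n^2$ new inequalities, and it is regarded as the smallest [20, 23]. Xia and Yuan [20] tightened it without enlarging it. Later papers strengthened it further [12, 23] and compared it with the Adams-Johnson linearization [11, 12].

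We ask the converse question. Can these linearizations be made smaller, with or without keeping their tightness? We know of no published linearization of size $o(n^2)$ for arbitrary dense $A$ and $B$, and of no published lower bound that explains this. Allowing no new integer variables, we prove the following.

1. If pointwise tightness is kept, the number $2n^2$ is asymptotically optimal in the worst case, including its constant. For nonnegative matrices with zero diagonals and even $n$, we prove optimality within a factor $2+o(1)$ (Theorem 3.1).
2. If tightness is dropped, every problem (1.1) with integer data in $[0,W]$ has a linearization of size $O(n\log(nW))$. This is optimal in the worst case when $W$ is polynomial in $n$ (Theorem 4.1).
3. For general integer costs in $[0,W]$, with $n\le W\le n^{O(1)}$, size $O(n^{4/3}\log^{1/3}n)$ always suffices. But almost every instance needs $\Omega(n^2)$ inequalities if the relaxation may fall only at a polynomial rate (Theorem 5.1).

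Several tools come from the theory of extended formulations. The lower bounds use Yannakakis' factorization argument [21], the fooling set of the cube [7], face counting as in [10], and Rothvoß's rounding method [19]. Relaxed sorting networks are due to Goemans [10], and sorting networks were applied to permutation problems in [8, 17]. Logarithmic descriptions of polygons and parabolas by folding appear in [3, 4, 5, 13, 22]. Packing many sums into one number is Kronecker's substitution. Our constructions combine these by using one linear system twice, to obtain a packed number and its square. The square allows us to unpack the number without integer variables.

Section 2 recalls the canonical linearizations and defines size and tightness. Sections 3, 4 and 5 prove the three results in the order listed, and section 6 concludes.

## 2 Linearizations and their relaxations

### 2.1 *The canonical linearizations*

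Put $L_{ij}(X)=\sum_{k,l}a_{ik}b_{jl}x_{kl}$, and let $l_{ij}$ and $u_{ij}$ be its minimum and maximum on $\Pi_n$. The first linearization of Xia and Yuan is

$$XYL1:\quad \min\ \sum_{i,j}y_{ij}\qquad s.t.\quad y_{ij}\ge l_{ij}x_{ij},\quad y_{ij}\ge L_{ij}(X)-u_{ij}(1-x_{ij}),\quad X\in\Pi_n. \tag{2.1}$$

For nonnegative data, replacing $l_{ij}$ by $0$ gives KBL with its best constants. The second linearization, XYL2, omits from $L_{ij}$ the terms with $k=i$ or $l=j$. It takes $l_{ij}$ and $u_{ij}$ over the permutations with $x_{ij}=1$, and adds $\sum_{i,j} a_{ii}b_{jj}x_{ij}$ to the objective. All three are exact for nonnegative data [14, 20]. They carry over to nonnegative general costs on writing $q_{ijkl}$ for $a_{ik}b_{jl}$.

### 2.2 *Size and tightness*

A *linearization* of $f$ is a system of linear equations and inequalities in $X$ and new continuous variables $y,z$, such that for every fixed $X\in\Pi_n$ the minimum of $z$ is $f(X)$. Its *size* is the number of new variables plus the number of constraints. The constraints defining $S_n$ are never counted. Our lower bounds count inequalities only, and allow any number of equations.

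For $X\in S_n$, let $\varphi(X)$ be the minimum of $z$. We call $\varphi$ the *relaxation*. By linear programming duality it is a maximum of finitely many affine functions. For (2.1),

$$\varphi(X)=\sum_{i,j}\max\{l_{ij}x_{ij},\ L_{ij}(X)-u_{ij}(1-x_{ij})\}. \tag{2.2}$$

One linearization is *as tight as* another if its relaxation is at least as large everywhere on $S_n$. Comparing only the optimal values would say nothing about size, since any valid bound can be imposed on $z$ by one inequality.

Given a linearization with $m$ inequalities, fix an optimal solution for each $X\in\Pi_n$, and let $s(X)\in\mathbb R^m_+$ be its vector of slacks.

**Lemma 2.1.** *If $g$ is affine and $g\le\varphi$ on $S_n$, there are $\gamma\ge0$, $\alpha\in\mathbb R_+^{n\times n}$ and $\mu\in\mathbb R^m_+$ such that*

$$f(X)-g(X)=\gamma+\langle\alpha,X\rangle+\mu^Ts(X)\qquad\text{for all }X\in\Pi_n. \tag{2.3}$$

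**Proof** The inequality $z-g(X)\ge0$ holds on the nonempty polyhedron defined by the system and $X\in S_n$. By Farkas' lemma, $z-g(X)$ is a nonnegative combination of $1$, the $x_{ij}$ and the $m$ slacks, plus a combination of the equations. Evaluate this identity at the chosen solutions. ■

## 3 The size of a tight linearization

In this section indices are taken modulo $n$. For a cell $e=(i,j)$, write $e^+=(i+1,j+1)$, and call $e$ *even* if $n$ and $i+j$ are even. We call $e$ an *exit* of $X\in\Pi_n$ if $x_e=1$ and $x_{e^+}=0$, and an *entry* if $x_e=0$ and $x_{e^+}=1$. For a set $\Lambda$ of cells, define

$$\operatorname{gap}(\Lambda,X)=\#\{\text{exits of }X\text{ outside }\Lambda\}+\#\{\text{entries of }X\text{ in }\Lambda\}. \tag{3.1}$$

**Lemma 3.1.** *There are $N=n^2-O(n^{11/6})$ cells $e_1,\dots,e_N$, a set $R$ of other cells, and $Y_1,\dots,Y_{2N}\in\Pi_n$ such that, for all $G\subseteq\{e_1,\dots,e_N\}$ and $1\le r\le N$,*

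$$\big(\operatorname{gap}(R\cup G,Y_r),\ \operatorname{gap}(R\cup G,Y_{N+r})\big)=\begin{cases}(1,0)&\text{if }e_r\in G,\\(0,1)&\text{if }e_r\notin G.\end{cases} \tag{3.2}$$

*For even $n$, the same holds with $N=n^2/2-O(n^{11/6})$, where the $e_r$, the cells of $R$ and all cells used by the $Y_r$ are even.*

**Proof** We may assume $n\ge64$. Let $e=(i,j)$ and $1\le t<n/2$. Start with the cyclic shift $i+r\mapsto j+r$, and exchange the images of the blocks $\{i+1,\dots,i+t\}$ and $\{i+t+1,\dots,i+2t\}$, keeping the order within each. The resulting permutation $H(e,t)$ has

$$\text{exits }\ e+\{(0,0),(t,2t),(2t,t)\},\qquad\text{entries }\ e+\{(0,t),(t,0),(2t,2t)\}. \tag{3.3}$$

The five nonzero offsets lie on five different rays, so offsets belonging to different $t$ are distinct. The permutation $H(e-(2t,2t),t)$ has an entry at $e$, and its other exits and entries lie at the negatives of the same five offsets.

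Colour the cells independently red, blue or white, with probabilities $p$, $p$ and $1-2p$, where $p=n^{-1/6}$. Call a white cell $e$ *good* if it is an entry of one permutation and an exit of another, and in both permutations all other exits are red and all other entries are blue. In each of the two families above, the different values of $t$ succeed independently with probability $p^5$. Hence $e$ fails to be good with probability at most

$$2p+2(1-p^5)^{\lfloor(n-1)/2\rfloor}=O(n^{-1/6}).$$

Some colouring therefore has $N=n^2-O(n^{11/6})$ good cells $e_1,\dots,e_N$. Let $R$ be its set of red cells. Let $Y_r$ and $Y_{N+r}$ be the two permutations having $e_r$ as an entry and as an exit, respectively. Only $e_r$ can contribute to their gaps, which gives (3.2).

For the last assertion, colour only the even cells and use only even $t$. Then $H(e,t)$ uses only even cells, and at least $n/4-1$ values of $t$ remain. ■

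Let $P$ be the matrix of the cyclic shift $i\mapsto i+1$.

**Theorem 3.1.** *Let $A=P$.*

*(a) For $B=J-P$, every linearization as tight as KBL or XYL1 has at least $2n^2-O(n^{11/6})$ inequalities. For $B=-P$, the same holds for every linearization as tight as XYL1 or XYL2.*

*(b) For even $n$ and $B=J-I-P$, every linearization as tight as KBL, XYL1 or XYL2 has at least $n^2-O(n^{11/6})$ inequalities.*

**Proof** Let $n\ge3$. For $B=J-P$, the value $f(X)$ is the number of exits of $X$. Moreover $L_e(X)=1-x_{e^+}$, $l_e=0$ and $u_e=1$. Thus KBL and XYL1 both have the relaxation

$$\sum_e\max\{0,\ x_e-x_{e^+}\}. \tag{3.4}$$

For $B=-P$, both XYL1 and XYL2 have $L_e(X)=-x_{e^+}$, $l_e=-1$ and $u_e=0$. The objective and the relaxation are then the same as before, minus $n$. So it suffices to treat $B=J-P$.

Suppose that $\varphi$ is at least (3.4). For any $\Lambda$, apply Lemma 2.1 to $g(X)=\sum_{e\in\Lambda}(x_e-x_{e^+})$. On $\Pi_n$ we have $f-g=\operatorname{gap}(\Lambda,\cdot)$. This vanishes at the $n$ cyclic shifts, which together use every cell. Hence $\gamma=0$ and $\alpha=0$, and

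$$\operatorname{gap}(\Lambda,X)=\mu(\Lambda)^Ts(X),\qquad \mu(\Lambda)\ge0. \tag{3.5}$$

With the notation of Lemma 3.1, define

$$\Lambda_r=R\cup\{e_1,\dots,e_r\},\qquad \Lambda_{N+r}=R\cup\{e_{r+1},\dots,e_N\},\qquad r=1,\dots,N.$$

By (3.2), for $1\le r,r'\le2N$, the number $\operatorname{gap}(\Lambda_r,Y_{r'})$ is positive exactly when $r-r'\in\{0,\dots,N-1\}$ modulo $2N$. For each $r$, we can therefore choose an inequality $k(r)$ with $\mu_{k(r)}(\Lambda_r)\,s_{k(r)}(Y_r)>0$.

If $k(r)=k(r')$ with $r\ne r'$, then (3.5) makes both $\operatorname{gap}(\Lambda_r,Y_{r'})$ and $\operatorname{gap}(\Lambda_{r'},Y_r)$ positive. But $r-r'$ and $r'-r$ cannot both lie in $\{1,\dots,N-1\}$ modulo $2N$. Thus $m\ge2N$, which proves (a).

In (b), $f$ is again the number of exits, and all three relaxations equal $\sum_e\max\{0,\ x_e-x_{e^+}-x_{e+(1,0)}\}$. Take $g(X)=\sum_{e\in\Lambda}(x_e-x_{e^+}-x_{e+(1,0)})$, where $\Lambda$ consists of even cells. On permutations using only even cells, the terms $x_{e+(1,0)}$ vanish. The shifts by even amounts show that $\gamma=0$ and that $\alpha$ vanishes on the even cells. So (3.5) holds for these permutations, and the last assertion of Lemma 3.1 gives $m\ge 2N=n^2-O(n^{11/6})$. ■

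## 4 A smaller linearization

We now drop the requirement of tightness. The first lemma extracts the digits of a number from the number and its square. Its error bound will be needed in section 5.

**Lemma 4.1.** *Let $N\ge1$ and $t\in[0,1)$, with $2^Nt$ an even integer. Let $t_k$ be the distance from $2^kt$ to the nearest even integer. Consider the system*

$$\begin{aligned}&\tau_k\le2\tau_{k-1},\qquad \tau_k\le2-2\tau_{k-1},\qquad y_k=4y_{k-1}-\tau_k,\qquad k=1,\dots,N,\\&y_0=\tau_0-\zeta,\qquad \tau_N=y_N=0.\end{aligned} \tag{4.1}$$

*It has a solution with $\tau_0=t$ and $\zeta=t^2$. Every solution with $|\tau_0-t|\le\eta$ and $|\zeta-t^2|\le\eta$ satisfies $|\tau_k-t_k|\le3\cdot16^N\eta$ for all $k$.*

**Proof** We have $t_0=t$, $t_N=0$ and $t_k=\min\{2t_{k-1},2-2t_{k-1}\}$. Hence $\tau_k=t_k$, $y_k=t_k(1-t_k)$ is a solution.

Now take any solution. Let $\sigma_k\ge0$ be the slack of $\tau_k\le2\tau_{k-1}$ if $t_{k-1}\le1/2$, and the slack of $\tau_k\le2-2\tau_{k-1}$ otherwise. Put $E_k=t_k^2+(1-2t_k)\tau_k-y_k$. In both cases, substitution gives

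$$4E_{k-1}-E_k=2(1-t_k)\sigma_k.$$

Also $E_N=0$ and $E_0=(\zeta-t^2)-2t(\tau_0-t)\le3\eta$. Summing with weights $4^{-k}$, we obtain

$$\sum_{k=1}^N2\cdot 4^{-k}(1-t_k)\sigma_k\le3\eta.$$

Each $t_k$ is a multiple of $2^{-N}$. Therefore $\sigma_k\le2\cdot8^N\eta$ unless $t_k=1$. The exception occurs for at most one index $k^*$, since all later $t_k$ are zero.

The errors $\epsilon_k=\tau_k-t_k$ satisfy $\epsilon_k=\pm2\epsilon_{k-1}-\sigma_k$. For $k<k^*$, or for all $k$ if there is no exception, run this recurrence forward from $|\epsilon_0|\le\eta$. This gives $|\epsilon_k|\le3\cdot16^N\eta$. For $k\ge k^*$, run it backward from $\epsilon_N=0$, which gives $|\epsilon_k|\le2\cdot8^N\eta$. ■

Let $t:\Pi_n\to[0,1]$. A *multiplier* for $t$ is a linear system in $X$, an input $\theta$, an output $\theta'$ and further continuous variables, with the following property. For every $X\in\Pi_n$ and $\theta\in[0,1]$ it is solvable, and every solution has $\theta'=\theta\,t(X)$.

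**Proposition 4.1.** *Let $K=2^\beta$, with $\beta$ a positive integer, and let*

$$t(X)=2\sum_{r=1}^Dd_r(X)K^{-r}, \tag{4.2}$$

*where the $d_r(X)$ are integers in $[0,K/2)$. Suppose that $d_h=f$ for some fixed $h$, and that $t$ has a multiplier of size $m_0$. Then $f$ has a linearization of size $O(m_0+\beta D)$.*

**Proof** Take two copies of the multiplier. The first has input $1$ and output $\tau_0$, and the second has input $\tau_0$ and output $\zeta$. Add (4.1) with $N=\beta D$, and the equation

$$2z=K\tau_{\beta(h-1)}-\tau_{\beta h}. \tag{4.3}$$

Fix $X\in\Pi_n$ and write $t=t(X)$. The multipliers force $\tau_0=t$ and $\zeta=t^2$. By Lemma 4.1 with $\eta=0$, the system is solvable and forces $\tau_k=t_k$. The number $K^rt$ is an even integer plus $2\sum_{r'>r}d_{r'}K^{r-r'}$, and this remainder lies in $[0,1)$. So the remainder equals $t_{\beta r}$, and (4.3) gives $z=d_h=f(X)$. ■

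To build a multiplier for (1.1), we must apply $X$ to a vector of variables. We use the theorem of Ajtai, Komlós and Szemerédi [2]: there is a sorting network on $n$ wires with $O(n\log n)$ comparators, constructible in polynomial time.

**Lemma 4.2.** *For every $M>0$ there is a linear system $R_M(X;v,w)$ of size $O(n\log n)$ with the following properties for $X\in\Pi_n$. Every solution satisfies $v=Xw$, and every pair $v,w\in[0,M]^n$ with $v=Xw$ extends to a solution.*

**Proof** Each wire segment of the network carries two variables, a key and a load. Input $i$ has key $\sum_jjx_{ij}$ and load $v_i$. Output $j$ has key $j$ and load $w_j$. For a comparator with incoming pairs $(p_1,c_1),(p_2,c_2)$ and outgoing pairs $(p_1',c_1'),(p_2',c_2')$, impose

$$p_1'+p_2'=p_1+p_2,\qquad c_1'+c_2'=c_1+c_2,\qquad |c_1'-c_k|\le M(p_k-p_1'),\quad k=1,2. \tag{4.4}$$

The comparator increases the sum of the squared keys by $2(p_1-p_1')(p_2-p_1')\ge0$. The input keys are a permutation of the output keys, so every such increase is zero. Thus $p_1'=p_k$ for some $k$, and then $c_1'=c_k$. Each comparator therefore either passes or exchanges its two pairs, and $w_{\pi(i)}=v_i$ follows.

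Conversely, sort the pairs by their keys. Distinct keys differ by at least $1$, and loads differ by at most $M$, so (4.4) holds. ■

**Proposition 4.2.** *Suppose that $A$ and $B$ have integer entries in $[0,W]$, where $W\ge1$. Then (1.1) has a linearization of size $O(n\log(nW))$. It can be constructed in polynomial time, and its coefficients are integers of absolute value at most $4n^2W^2$.*

**Proof** Put $C=AXB^TX^T$, so that $C_{ii'}=\sum_ka_{ik}b_{\pi(i')\pi(k)}$. For $r=1,\dots,2n-1$, let $d_r$ be the sum of the $C_{ii'}$ with $i-i'=r-n$. Then $d_n=f(X)$ and $0\le d_r\le n^2W^2$. Let $K$ be the least power of two exceeding $2n^2W^2$. The function (4.2) becomes

$$t(X)=2\sum_{i,i'}K^{-i}\,C_{ii'}\,K^{i'-n}.$$

Consider the system

$$\begin{aligned}&v_n=\theta,\qquad v_{i+1}=Kv_i,\quad i=1,\dots,n-1,\\&R_1(X;v,w),\qquad w'=B^Tw,\qquad R_{nW}(X;v',w'),\\&\xi_{n+1}=0,\qquad K\xi_i=\xi_{i+1}+(Av')_i,\quad i=1,\dots,n,\qquad\theta'=2\xi_1.\end{aligned} \tag{4.5}$$

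For $X\in\Pi_n$ it forces $v_i=\theta K^{i-n}$, $w=X^Tv$ and $v'=Xw'$. Hence $Av'=Cv$ and $\theta'=\theta\,t(X)$. If $\theta\in[0,1]$, then $v\in[0,1]^n$ and $w'\in[0,nW]^n$, so the system is solvable by Lemma 4.2. Thus (4.5) is a multiplier of size $O(n\log n)$, and Proposition 4.1 applies with $\beta D=O(n\log(nW))$. No coefficient exceeds $K\le4n^2W^2$ in absolute value. ■

**Proposition 4.3.** *Let $k=\lfloor n/2\rfloor$, and let $A=B$ be the adjacency matrix of the matching with edges $\{i,k+i\}$, $i=1,\dots,k$. Every linearization of (1.1) has at least $\log(k!)$ inequalities.*

**Proof** For permutations $\pi,\pi'$ of $\{1,\dots,k\}$, let $X_{\pi\pi'}$ send $i$ to $\pi(i)$ and $k+i$ to $k+\pi'(i)$, fixing $n$ if $n$ is odd. Then $f(X_{\pi\pi'})=2\,\#\{i:\pi(i)=\pi'(i)\}$.

Suppose that $s(X_{\pi\pi})$ and $s(X_{\pi'\pi'})$ have the same support for some $\pi\ne\pi'$. Apply Lemma 2.1 to an affine $g\le\varphi$ with $g(X_{\pi\pi})=f(X_{\pi\pi})$. Then $\gamma=0$, and $\mu^Ts$ vanishes at both points. So the affine function $\bar g=g+\langle\alpha,\cdot\rangle$ is at most $f$ on $\Pi_n$ and equals $2k$ at both points. Since $X_{\pi\pi}+X_{\pi'\pi'}=X_{\pi\pi'}+X_{\pi'\pi}$, we obtain

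$$4k=\bar g(X_{\pi\pi'})+\bar g(X_{\pi'\pi})\le f(X_{\pi\pi'})+f(X_{\pi'\pi})<4k,$$

a contradiction. Hence the $k!$ supports are distinct, and $2^m\ge k!$. ■

Propositions 4.2 and 4.3 together give the following result.

**Theorem 4.1.** *Let $1\le W\le n^{O(1)}$. The maximum, over all $A$ and $B$ with integer entries in $[0,W]$, of the least size of a linearization of (1.1) is $\Theta(n\log n)$.*

Adding a constant to all entries of $A$ or $B$ changes $f$ by a constant, so integer data of either sign are covered as well. In particular, the instances of Theorem 3.1 have linearizations of size $O(n\log n)$.

## 5 General costs

Theorem 3.1 concerns particular instances. For general costs, a quadratic lower bound holds for almost all instances, under a much weaker requirement than tightness. In this section we make the following assumption.

**Assumption 5.1.** *$f(X)=\sum_{i,j,k,l}q_{ijkl}x_{ij}x_{kl}$ with $q_{ijkl}\in\{0,1,\dots,W\}$, where $W\ge1$ is an integer.*

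For $X_0\in\Pi_n$ and $X\in S_n$, put $\delta(X_0,X)=n-\langle X_0,X\rangle$. This is half the entrywise $\ell_1$ distance between them. We call a linearization *$\Delta$-stable* if

$$\varphi(X)\ge f(X_0)-\Delta\,\delta(X_0,X)\qquad\text{for all }X_0\in\Pi_n,\ X\in S_n. \tag{5.1}$$

**Proposition 5.1.** *Under Assumption 5.1, every linearization as tight as KBL, XYL1 or XYL2 is $2nW$-stable.*

**Proof** In (2.2), keep the second term of the maximum for the $n$ cells of $X_0$, and bound the other summands below by zero. For those $n$ cells, $L_{ij}(X)\ge L_{ij}(X_0)-W\delta(X_0,X)$ and $u_{ij}\le nW$. Summing gives (5.1). For XYL2, the same estimate applies to $L_{ij}(X)+q_{ijij}x_{ij}$. ■

**Proposition 5.2.** *Under Assumption 5.1, let $\Delta\ge nW$. For all but a fraction $(W+1)^{-n^4/162}$ of the cost arrays, every $\Delta$-stable linearization has more than*

$$\frac{n^2\log(W+1)}{6318\log\Delta}-2n \tag{5.2}$$

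*inequalities.*

**Proof** We may assume that (5.2) is nonnegative. Let $m\le n^2$ be its integer part. We count the functions $f$ that have a $\Delta$-stable linearization with at most $m$ inequalities.

Pad $s$ with zeros to length $m$, and scale each coordinate that is not identically zero to have maximum $1$ on $\Pi_n$. Let $E$ be the linear span of the vectors

$$\xi(X)=(X,s(X),f(X))\in\mathbb R^{n^2+m+1},\qquad X\in\Pi_n.$$

Since $\Pi_n$ spans a space of dimension $(n-1)^2+1$, we have $\dim E^\perp\le m+2n$. Take a matrix whose rows form a basis of $E^\perp$, and multiply it on the left by the inverse of a maximal square submatrix of largest absolute determinant. The result contains an identity submatrix, and by Cramer's rule its entries lie in $[-1,1]$. Pad it with zero rows to a matrix $U$ with $m+2n$ rows. Every $F\in E^\perp$ is then $U^Tw$ for some $w$ with $\|w\|_\infty\le\|F\|_\infty$.

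Fix $X_0\in\Pi_n$, and apply Lemma 2.1 to the right side $g$ of (5.1). Take $\mu_k=0$ whenever $s_k$ is identically zero. Evaluation at $X_0$ gives $\gamma=0$ and $\langle\alpha,X_0\rangle=0$. Since $f-g\le n^2W+n\Delta\le2n\Delta$ on $\Pi_n$, all entries of $\alpha$ and $\mu$ are at most $2n\Delta$. Put

$$G=\alpha+\Delta X_0+\big(f(X_0)/n-\Delta\big)J,\qquad F=(-G,-\mu,1).$$

Then $F\in E^\perp$ by (2.3). Moreover $\|F\|_\infty\le3n\Delta$ and $\langle G,X_0\rangle=f(X_0)$.

Let $f'$ be another such function, with data $s',\xi',U'$. Suppose that $U$ and $U'$ differ by at most $\Delta^{-11}$ in every entry. Since $U'\xi'(X_0)=0$,

$$|F^T\xi'(X_0)|=|w^T(U-U')\xi'(X_0)|\le3n^2\cdot3n\Delta\cdot\Delta^{-11}\cdot3n^2W\le27\Delta^{-5}<1.$$

On the other hand,

$$F^T\xi'(X_0)=f'(X_0)-f(X_0)-\mu^Ts'(X_0)\le f'(X_0)-f(X_0).$$

By integrality, $f'(X_0)\ge f(X_0)$. As $X_0$ was arbitrary, symmetry gives $f'=f$. Now $U$ has at most $3n^2(m+2n)$ entries, and $[-1,1]$ is covered by at most $\Delta^{13}$ intervals of length $\Delta^{-11}$. So the number of functions is at most

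$$\Delta^{39n^2(m+2n)}\le(W+1)^{n^4/162}. \tag{5.3}$$

Finally, let $r=\lfloor n/2\rfloor$, $I_1=\{1,\dots,r\}$ and $I_2=\{r+1,\dots,2r\}$. Consider the $r^4\ge n^4/81$ monomials $x_{ij}x_{kl}$ with $i,j\in I_1$ and $k,l\in I_2$. Each is the only one that is nonzero at some permutation: send $i$ to $j$, $k$ to $l$, $I_1\setminus\{i\}$ onto $I_2\setminus\{l\}$, and $I_2\setminus\{k\}$ onto $I_1\setminus\{j\}$. Thus $f$ and the remaining costs determine the costs of these monomials. Each function therefore arises from at most a fraction $(W+1)^{-n^4/81}$ of the arrays. Multiplying by (5.3) completes the proof. ■

In the other direction, we can reduce the size at a controlled loss of stability.

**Proposition 5.3.** *Under Assumption 5.1, for every integer $1\le\nu\le n$ there is a $\Delta$-stable linearization with*

$$\text{size }\ O\big(n\log n+n^2/\nu+\nu^2\log(nW)\big),\qquad\Delta=(nW)^{O(\nu^2)}.$$

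**Proof** Write each location as $j=1+\nu h(j)+\rho(j)$ with $0\le\rho(j)<\nu$, and put $c(j,l)=\rho(j)+\nu\rho(l)$. Let $K$ be the least power of two exceeding $2n^2W$, and define

$$t(X)=2\sum_{i,k}\ \sum_{\substack{j:\,h(j)=h(\pi(i))\\ l:\,h(l)=h(\pi(k))}}q_{ijkl}\,K^{-\nu^2+c(\pi(i),\pi(k))-c(j,l)}.$$

For fixed $i,k$, the exponents are distinct and lie between $-(2\nu^2-1)$ and $-1$. The exponent $-\nu^2$ belongs to $(j,l)=(\pi(i),\pi(k))$. Hence $t$ has the form (4.2) with $D=2\nu^2-1$, $0\le d_r\le n^2W$ and $d_{\nu^2}=f$.

Call a sum $\chi$ of entries from one row of $X$ a *switch*. For $X\in\Pi_n$ and $v\in[0,M]$, the McCormick inequalities [18]

$$0\le y\le M\chi,\qquad v-M(1-\chi)\le y\le v \tag{5.4}$$

express the product $y=\chi v$. The indicator $\chi_{ih}$ of $h(\pi(i))=h$ is a switch. So is the binary digit $\chi_i^{(b)}$ of weight $2^b$ in $\rho(\pi(i))$. Consequently a variable $v$ can be multiplied by $Q^{\rho(\pi(i))}$, for $Q\in\{K,K^\nu\}$, in $\lceil\log\nu\rceil$ steps $v\leftarrow v+(Q^{2^b}-1)\chi_i^{(b)}v$. Using these products, compute in turn

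$$\begin{aligned}v_k&=\theta K^{\nu\rho(\pi(k))},&\qquad v'_{ih}&=\sum_{j:\,h(j)=h}\ \sum_{k,l}q_{ijkl}K^{-c(j,l)}\big(\chi_{k,h(l)}v_k\big),\\ w_i&=\sum_h\chi_{ih}v'_{ih},&\theta'&=2K^{-\nu^2}\sum_iK^{\rho(\pi(i))}w_i.\end{aligned} \tag{5.5}$$

This gives $\theta'=\theta\,t(X)$ with $O(n\log n+n^2/\nu)$ products and equations. For $\theta\in[0,1]$, the bound $M=K^{\nu^2+\nu+2}$ is valid in every product. So (5.5) is a multiplier, and Proposition 4.1 yields a linearization of the stated size.

To prove stability, take any solution with $X\in S_n$. Fix $X_0\in\Pi_n$, and write $\delta=\delta(X_0,X)$ and $t=t(X_0)$. Every switch differs from its value $\chi_0\in\{0,1\}$ at $X_0$ by at most $\delta$. Thus (5.4) implies $|y-\chi_0v|\le M\delta$. In other words, the solution follows the linear computation (5.5) for $X_0$, with an additive error of at most $M\delta$ in each of its $O(n^2)$ products.

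Each such error reaches $\theta'$ with a factor of at most $K^{O(\nu^2)}$. Indeed, the coefficient of the product in its own step, the two chains of binary steps, and the sums in (5.5) each contribute at most such a factor. Hence $|\theta'-\theta t|\le\Gamma\delta$, where $\Gamma=K^{O(\nu^2)}$.

Applied to both copies of the multiplier, this gives $|\tau_0-t|\le\Gamma\delta$ and $|\zeta-t^2|\le2\Gamma\delta$. By Lemma 4.1 and (4.3),

$$|z-f(X_0)|\le6K\cdot16^N\,\Gamma\,\delta.$$

Since $2^N=K^{2\nu^2-1}$, this is (5.1) with $\Delta=(nW)^{O(\nu^2)}$. ■

Combining the three propositions, we obtain the threshold. Here "almost every" means all but a fraction $2^{-\Omega(n^4)}$.

**Theorem 5.1.** *Under Assumption 5.1, let $n\le W\le n^{O(1)}$ and $\Delta=n^\kappa\ge2nW$. Let $m(q,\Delta)$ be the least number of inequalities in a $\Delta$-stable linearization. Then*

$$m(q,\Delta)\ge\Omega(n^2/\kappa)-2n\qquad\text{for almost every }q, \tag{5.6}$$

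$$m(q,\Delta)=O\big(n^2/\sqrt\kappa+n^{4/3}\log^{1/3}n\big)\qquad\text{for every }q. \tag{5.7}$$

*The bound (5.7) also holds for the size. In particular, for almost every instance, $o(n^2)$ inequalities suffice if and only if $\kappa\to\infty$, and every linearization as tight as KBL, XYL1 or XYL2 has $\Omega(n^2)$ inequalities.*

**Proof** Proposition 5.2 gives (5.6). For (5.7), apply Proposition 5.3 with

$$\nu=\big\lfloor\min\{\varepsilon\sqrt\kappa,\ (n^2/\log n)^{1/3}\}\big\rfloor,$$

where $\varepsilon>0$ is a sufficiently small constant. The linearization is $n^\kappa$-stable and has size $O(n^2/\nu)$. If this choice gives $\nu=0$, then $\kappa$ is bounded and we use XYL1. The last sentence follows from (5.6), (5.7) and Proposition 5.1. ■

## 6 Conclusions and further work

For polynomially bounded integer data, the quadratic size of KBL and XYL is needed for their tightness and not for their exactness. In the worst case, no linearization as tight as they are has asymptotically fewer inequalities, while $O(n\log n)$ continuous variables and constraints describe every such Koopmans-Beckmann objective exactly.

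The small linearizations are of theoretical interest, and we have not tested them numerically. Their variables carry many digits, even when the coefficients are small. For general costs, (5.6) shows that this sensitivity is unavoidable: almost every instance has $\log\Delta=\Omega(n^\varepsilon)$ in any $\Delta$-stable linearization with $n^{2-\varepsilon}$ inequalities, for fixed $0<\varepsilon<1$. Our upper bounds depend on the length of the data and do not cover arbitrary real matrices.

Three questions remain. The first is to close the gap between $n^2/\kappa$ and $n^2/\sqrt\kappa$ in Theorem 5.1. The second is whether the constant in Theorem 3.1(b) can be raised from 1 to 2. The third is whether tightness requires $\Omega(n^2)$ inequalities for almost all Koopmans-Beckmann instances, as it does for general costs.

## References

[1] Adams, W.P. and Johnson, T.A., 1994, Improved linear programming-based lower bounds for the quadratic assignment problem. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, **16**, 43-75.

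[2] Ajtai, M., Komlós, J. and Szemerédi, E., 1983, Sorting in $c\log n$ parallel steps. *Combinatorica*, **3**, 1-19.

[3] Beach, B., Hildebrand, R. and Huchette, J., 2020, Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

[4] Ben-Tal, A. and Nemirovski, A., 2001, On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, **26**, 193-205.

[5] Bogomolov, Y., Fiorini, S., Maksimenko, A. and Pashkovich, K., 2014, Small extended formulations for cyclic polytopes. arXiv:1401.8138.

[6] Burkard, R.E., Çela, E., Pardalos, P.M. and Pitsoulis, L.S., 1998, The quadratic assignment problem. In: *Handbook of Combinatorial Optimization*, volume **3**, Kluwer, 241-337.

[7] Fiorini, S., Kaibel, V., Pashkovich, K. and Theis, D.O., 2013, Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, **313**, 67-83.

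[8] Friedl, K., Gegő, L., Kabódi, L. and Nemkin, V., 2026, Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579.

[9] Glover, F., 1975, Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, **22**, 455-460.

[10] Goemans, M.X., 2015, Smallest compact formulation for the permutahedron. *Mathematical Programming*, **153**, 5-11.

[11] Hof, H.A. and Walter, M., 2025, Geometry of the Reformulation-Linearization-Technique: domination of disjunctions. arXiv:2511.13805.

[12] Huber, C. and Riedl, W.F., 2017, The quadratic assignment problem: the linearization of Xia and Yuan is weaker than the linearization of Adams and Johnson and a family of cuts to narrow the gap. arXiv:1710.02472.

[13] Kaibel, V. and Pashkovich, K., 2013, Constructing extended formulations from reflection relations. In: *Facets of Combinatorial Optimization*, Springer, 77-100.

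[14] Kaufman, L. and Broeckx, F., 1978, An algorithm for the quadratic assignment problem using Benders' decomposition. *European Journal of Operational Research*, **2**, 204-211.

[15] Koopmans, T.C. and Beckmann, M.J., 1957, Assignment problems and the location of economic activities. *Econometrica*, **25**, 53-76.

[16] Lawler, E.L., 1963, The quadratic assignment problem. *Management Science*, **9**, 586-599.

[17] Lim, C.H. and Wright, S.J., 2014, Sorting network relaxations for vector permutation problems. arXiv:1407.6609.

[18] McCormick, G.P., 1976, Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, **10**, 147-175.

[19] Rothvoß, T., 2013, Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, **142**, 255-268.

[20] Xia, Y. and Yuan, Y., 2006, A new linearization method for quadratic assignment problems. *Optimization Methods and Software*, **21**, 805-818.

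[21] Yannakakis, M., 1991, Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, **43**, 441-466.

[22] Yarotsky, D., 2017, Error bounds for approximations with deep ReLU networks. *Neural Networks*, **94**, 103-114.

[23] Zhang, H., Beltran-Royo, C. and Ma, L., 2013, Solving the quadratic assignment problem by means of general purpose mixed integer linear programming solvers. *Annals of Operations Research*, **207**, 261-278.
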